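\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Short proofs of identifiability and asymptotic normality for extended
Weibull power series regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give short, self-contained proofs of the main inferential
results of Morais and Ferrari (2014) on the extended Weibull power series (EWPS)
distributions: the class is identifiable exactly when its power series is not
odd, and the likelihood equations of the EWPS regression model have a
consistent and asymptotically normal root. Both follow from writing the density
as a Weibull density times a smooth positive function on a compact interval.
The proofs need no mixture expansion, no formula for the score or the
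information, no third derivative and no separate treatment of the Weibull
submodel. The asymptotic result is obtained under fewer assumptions.
\end{abstract}

\section{Introduction}

The failure time of a series or a parallel system with an unknown number of
components is the minimum or the maximum of a random number of lifetimes. A
model for it has parameters for the components and a parameter for their
number. Since only the failure of the system is seen, one needs to know whether
these parameters can be told apart and how well they can be estimated.

Marshall and Olkin (1997) treated a geometric number of components. Morais and
Barreto-Souza (2011) combined Weibull components with a power series law of
parameter $\theta>0$. Morais and Ferrari (2014), MF for short, allowed
$\theta\leq0$ and obtained the extended Weibull power series (EWPS) class and
its regression model. Their main result is the consistency and asymptotic
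normality of the maximum likelihood estimator (MF, Proposition 4.2), together
with the identifiability criterion on which it rests (MF, Proposition 3.4). For
the criterion, they compare two double series of Weibull densities. For the
estimator, they compute the score and the information for $\theta\neq0$ and for
$\theta=0$, take limits of third derivatives as $\theta\to0$, and find the mean
of the score by termwise integration. They then refer to the proof of a theorem
of Lehmann and Casella (1998, p.~463) on identically distributed observations.

Here we prove both results in full from one factorization of the density, and
use no result of MF. The general techniques are not new. Ferreira and Steel
(2006) represented skewed laws as a baseline density times a weight on the unit
interval. Teicher (1963) identified mixtures by comparing rates of decay, and
de Gusm\~ao et al.\ (2026, Proposition 4) read Weibull parameters from the
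logarithm of the tail in a different family. Foutz (1977) solved likelihood
equations with the inverse function theorem, and a contraction form of this
argument is given by Jacod and S{\o}rensen (2018). Our contribution is to show
that, with the factorization, these techniques make all the computations listed
above unnecessary.

Section 2 recalls the EWPS class and gives the factorization. Section 3 treats
identifiability, and Section 4 treats estimation. Section 5 covers a larger
parameter space, and Section 6 concludes. The only lemma is proved in the
Appendix.

\section{Brief review of EWPS distributions}

Let $C(\theta)=\sum_{j\geq1}a_j\theta^j$, with $a_j\geq0$ and $a_1>0$, have
radius of convergence $s>0$. Let $s^*$ be the largest zero of $C'$ in $(-s,0)$,
or $-s$ if there is none. As $C'\geq a_1$ on $[0,s)$, we have $s^*<0$ and
$C'>0$ on $(s^*,s)$. For $y,\lambda,\alpha>0$, write
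$S(y)=\exp\{-(y/\lambda)^\alpha\}$ and
$g(y)=\alpha\lambda^{-\alpha}y^{\alpha-1}S(y)$ for the Weibull survival
function and density. For $\theta\in(s^*,s)$, the
${\rm EWPS}(\lambda,\alpha,\theta;C)$ law has density
\[
f(y)=\frac{\theta g(y)C'(\theta S(y))}{C(\theta)}\quad\mbox{if }\theta\neq0,
\qquad f(y)=g(y)\quad\mbox{if }\theta=0.
\]

Put $A(\theta)=\int_0^1C'(\theta u)\,du$. This smooth positive function equals
$C(\theta)/\theta$ for $\theta\neq0$, and $A(0)=a_1$. The two cases are
therefore one formula:
\begin{equation}\label{fact}
f(y)=g(y)\,q(\theta,S(y)),\qquad q(\theta,u)=\frac{C'(\theta u)}{A(\theta)}.
\end{equation}
The fact we shall use is that \emph{$\log q$ is smooth on all of
$(s^*,s)\times[0,1]$}, including $\theta=0$ and the endpoints $u=0,1$. Thus
$\log q$ and each of its partial derivatives are bounded when $\theta$ stays in
a compact set.

\section{Identifiability of the EWPS class of distributions}

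\begin{proposition}\label{ident}
The map $(\lambda,\alpha,\theta)\mapsto{\rm EWPS}(\lambda,\alpha,\theta;C)$ is
one-to-one on $(0,\infty)^2\times(s^*,s)$ if and only if $C$ is not odd.
\end{proposition}

\begin{proof}
Since $\log q(\theta,\cdot)$ is bounded, (\ref{fact}) gives
\[
-\log f(y)=(y/\lambda)^\alpha+O(\log y),\qquad y\to\infty.
\]
Suppose that $(\lambda_1,\alpha_1,\theta_1)$ and
$(\lambda_2,\alpha_2,\theta_2)$ give the same law, hence the same continuous
density. Then $(y/\lambda_1)^{\alpha_1}/(y/\lambda_2)^{\alpha_2}\to1$, so
$\alpha_1=\alpha_2$ and $\lambda_1=\lambda_2$. Cancelling $g$ leaves
$q(\theta_1,u)=q(\theta_2,u)$ for $0<u<1$. Letting $u\to0$ gives
$A(\theta_1)=A(\theta_2)$, so $C'(\theta_1u)=C'(\theta_2u)$, and the
coefficients of $u^{j-1}$ give $a_j\theta_1^{j-1}=a_j\theta_2^{j-1}$. If $C$ is
not odd, then $a_j>0$ for some even $j$, and hence $\theta_1=\theta_2$.

If $C$ is odd, then $C'$ is even, and $q(\theta,\cdot)=q(-\theta,\cdot)$ for
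all small $\theta$.
\end{proof}

The first display does what MF do by equating coefficients of powers of
$\theta_1$ in their double series. Their identity is known at only one value of
$\theta_1$, so that step needs a further argument, and identifiability of the
baseline law does not supply one. For instance, with
$C(\theta)=\theta/(1-\theta)$ and the log-logistic baseline
$S(y)=\{1+(y/\lambda)^\alpha\}^{-1}$, the survival function
$C(\theta S)/C(\theta)$ is again log-logistic, with scale
$\lambda(1-\theta)^{1/\alpha}$. This is a case of the geometric-extreme
stability discussed by Marshall and Olkin (1997).

\section{Estimation in the EWPS regression model}

Let $Y_i\sim{\rm EWPS}(\lambda_i,\alpha,\theta;C)$, $i=1,\ldots,n$, be
independent, with $h(\lambda_i)=x_i^\top\beta$, where the $x_i\in\mathbb R^k$
are fixed and $\beta\in\mathbb R^k$. The link $h:(0,\infty)\to\mathbb R$ is
invertible and three times differentiable, with $h'\neq0$. The last requirement
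is implicit in MF, whose likelihood equations contain the derivative of
$h^{-1}$. We use only that $\mu=\log h^{-1}$ is twice continuously
differentiable.

Write $\Theta=(\beta^\top,\alpha,\theta)^\top$, and let
$\Theta_0=(\beta_0^\top,\alpha_0,\theta_0)^\top$ be the true value, under which
all probabilities and expectations are taken. Let $U_n(\Theta)$ and
$-K_n(\Theta)$ be the gradient and the Hessian of the log-likelihood. The
assumptions of MF are:
\begin{enumerate}
\item[C1] $C$ is not odd;
\item[C2] the matrix $(x_1,\ldots,x_n)^\top$ has rank $k$;
\item[C3] all the $x_i$ lie in a fixed cube $[-m,m]^k$;
\item[C4] the limit in probability $J$ of $K_n(\Theta_0)/n$ is positive
definite. (MF also require this at nearby parameter values.)
\end{enumerate}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator
norm, and put
\[
J_n=E\{K_n(\Theta_0)\}/n,\qquad B_n=\{\Theta:|\Theta-\Theta_0|\leq n^{-1/4}\}.
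\]

\begin{lemma}\label{lem}
Assume C3. Then
\begin{enumerate}
\item[(i)] $U_n(\Theta_0)$ is a sum of $n$ independent centered vectors with
uniformly bounded third absolute moments, its covariance matrix is $nJ_n$, and
$J_n$ is bounded;
\item[(ii)] $\sup_{\Theta\in B_n}\|K_n(\Theta)/n-J_n\|\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof} The proof is in the Appendix. \end{proof}

\begin{proposition}\label{asym}
Assume C3, and that the smallest eigenvalue of $J_n$ is bounded away from zero
for large $n$. Then there are estimators $\widehat\Theta_n$, satisfying
$U_n(\widehat\Theta_n)=0$ with probability tending to one, such that
\begin{enumerate}
\item $\widehat\Theta_n\to\Theta_0$ in probability;
\item $(nJ_n)^{1/2}(\widehat\Theta_n-\Theta_0)
\stackrel{D}{\longrightarrow}N_{k+2}(0,I)$.
\end{enumerate}
In particular, these conclusions hold under C3 and C4, and then
\[
\sqrt n(\widehat\Theta_n-\Theta_0)\stackrel{D}{\longrightarrow}N_{k+2}(0,J^{-1}).
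\]
\end{proposition}

\begin{proof}
The roots of $U_n$ are the fixed points of the scoring map
\[
\Phi_n(\Theta)=\Theta+(nJ_n)^{-1}U_n(\Theta).
\]
Its derivative is $J_n^{-1}\{J_n-K_n(\Theta)/n\}$, so by (ii) its Lipschitz
constant $\varepsilon_n$ on $B_n$ tends to zero in probability. By (i), the
step $T_n=\Phi_n(\Theta_0)-\Theta_0$ satisfies
$E|T_n|^2={\rm tr}(J_n^{-1})/n=O(1/n)$. Hence the event
$\{\varepsilon_n\leq1/2,\ |T_n|\leq n^{-1/4}/2\}$ has probability tending to
one. On this event $\Phi_n$ is a contraction of the closed ball $B_n$ into
itself, so by Banach's theorem its iterates from $\Theta_0$ converge to a fixed
point $\widehat\Theta_n$, which is thus measurable. Off the event, give
$\widehat\Theta_n$ any constant value. Since $B_n$ shrinks to $\Theta_0$, this
proves 1.

On the same event,
\[
|\widehat\Theta_n-\Theta_0-T_n|=|\Phi_n(\widehat\Theta_n)-\Phi_n(\Theta_0)|
\leq\varepsilon_n|\widehat\Theta_n-\Theta_0|.
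\]
This gives first $|\widehat\Theta_n-\Theta_0|\leq2|T_n|$ and then
$\widehat\Theta_n-\Theta_0=T_n+o_p(n^{-1/2})$. As $J_n$ is bounded,
\[
(nJ_n)^{1/2}(\widehat\Theta_n-\Theta_0)=(nJ_n)^{-1/2}U_n(\Theta_0)+o_p(1).
\]
For a unit vector $v$, (i) shows that $v^\top(nJ_n)^{-1/2}U_n(\Theta_0)$ is a
sum of independent centered variables whose variances add up to one and whose
third absolute moments add up to $O(n^{-1/2})$. By Lyapunov's theorem such sums
converge in law to $N(0,1)$, and the Cram\'er--Wold device gives 2.

Finally, under C4, (ii) gives $J_n\to J$. The eigenvalue condition then holds,
and the last assertion follows from 2.
\end{proof}

Proposition \ref{asym} contains Proposition 4.2 of MF, and uses neither C1 nor
C2. It also applies when $J$ does not exist, which C1--C3 allow. For example,
with $k=1$, $h=\log$ and $x_i\in\{1,2\}$, the first diagonal entry of $J_n$ is
a positive constant times $n^{-1}\sum x_i^2$, which need not converge. The
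existence of $J$, asserted in Lemma 4.1(iv) of MF, must therefore be read as
part of C4.

\section{Discussion of a larger parameter space}

In their Section 7, MF continue $C$ to a smooth function $D$ with $D'>0$ on a
larger interval $(d^*,s)$, which is $(-\infty,1)$ in the geometric and
logarithmic cases. They state without proof that the identifiability criterion
persists. Our arguments use only that $C'$ is smooth and positive on the
parameter interval and that $C$ is a power series near zero, since the
coefficients in Proposition \ref{ident} may be compared for small $u$. Hence
both propositions hold on $(d^*,s)$, with $D'$ in place of $C'$ in the
definitions of $A$ and $q$.

\section{Concluding remarks}

We derived the identifiability criterion and the asymptotic theory of the EWPS
model from (\ref{fact}). Because $\log q$ is bounded, the tail determines
$\lambda$ and $\alpha$, and one Taylor coefficient then determines $\theta$.
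Because the derivatives of $\log q$ are bounded, the log-likelihood obeys the
same bounds as in Weibull regression, and one contraction yields the existence,
the consistency and the limit law of the root. As in MF, the asymptotic result
concerns a suitable root of the likelihood equations, which is not claimed to
be the global maximizer.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Proof of Lemma \ref{lem}}

\medskip

Replace $Y_i$ by $Z_i=\alpha_0\{\log Y_i-\mu(x_i^\top\beta_0)\}$. This change
of variable does not involve $\Theta$, so $U_n$ and $K_n$ are unchanged. By
(\ref{fact}), the density of $Z_i$ under $\Theta$ is $p(z;\Theta,x_i)$, where
\[
\log p=\log\frac{\alpha}{\alpha_0}+t-e^t+\log q\big(\theta,e^{-e^t}\big),\qquad
t=\frac{\alpha}{\alpha_0}z+\alpha\{\mu(x^\top\beta_0)-\mu(x^\top\beta)\}.
\]
At $\Theta_0$ we have $t=z$, so the $Z_i$ are independent and identically
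distributed.

Fix a closed ball $B$ centered at $\Theta_0$, inside the parameter space, on
which $1/2\leq\alpha/\alpha_0\leq2$. The following bounds are uniform in
$z\in\mathbb R$ and in $(\Theta,x)$ in the compact set $B\times[-m,m]^k$. We
have $t=(\alpha/\alpha_0)z+O(1)$, so $e^t=O(1+e^{2z})$, and the first and
second derivatives of $t$ in $\Theta$ are $O(1+|z|)$. The term
$\log q(\theta,e^{-e^t})$ and its first and second derivatives in $(\theta,t)$
are bounded, because the same is true of $\log q$ and of $e^{-e^t}$. Writing
$\nabla$ for differentiation in $\Theta$, we obtain, for some $M\geq1$,
\begin{align}
|\nabla\log p|+\|\nabla^2\log p\|&\leq G(z):=M(1+z^2)(1+e^{2z}),\label{b1}\\
p&\leq\bar p(z):=M\min\{e^{z/2},e^{-7z}\}.\label{b2}
\end{align}
Here (\ref{b1}) is the chain rule. For (\ref{b2}), note that
$p=O(e^{t-e^t})$; bound this by $O(e^t)$ when $z\leq0$ and by $O(e^{-14t})$
when $z\geq0$. Clearly $\int G^3\bar p\,dz<\infty$, so $E\{G(Z_1)^3\}<\infty$.

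\medskip

(i) The score is $\sum_i\nabla\log p(Z_i;\Theta_0,x_i)$, and (\ref{b1}) bounds
both $J_n$ and the third moments of the summands. Moreover,
\[
\nabla p=p\,\nabla\log p,\qquad
\nabla^2p=p\,\{\nabla^2\log p+(\nabla\log p)(\nabla\log p)^\top\}
\]
are dominated on $B$ by the integrable function $2G^2\bar p$. Differentiating
$\int p\,dz=1$ twice shows that both have integral zero at $\Theta_0$. Thus the
summands are centered and their covariance matrices add up to $nJ_n$.

\medskip

(ii) By (\ref{b1}), each entry of $K_n(\Theta_0)/n$ has variance $O(1/n)$, so
$K_n(\Theta_0)/n-J_n\to0$ in probability. For $n$ so large that
$B_n\subset B$, put
\[
\Delta_n(z)=\sup_{\Theta\in B_n,\ x\in[-m,m]^k}
\|\nabla^2\log p(z;\Theta,x)-\nabla^2\log p(z;\Theta_0,x)\|.
\]
Then $\Delta_n\leq2G$, and $\Delta_n(z)\to0$ for each $z$ by uniform continuity
on $B\times[-m,m]^k$. By dominated convergence,
\[
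E\sup_{\Theta\in B_n}\|K_n(\Theta)-K_n(\Theta_0)\|/n\leq E\{\Delta_n(Z_1)\}\to0,
\]
and (ii) follows. \qed

\begin{thebibliography}{9}

\bibitem{gusmao} de Gusm\~ao, F. R. S., de Oliveira, \^A. T., Teixeira,
P. B. C., 2026. Separating two baselines in generated distributions by varying
the generator mass. arXiv:2612.13212.

\bibitem{ferreira} Ferreira, J. T. A. S., Steel, M. F. J., 2006. A constructive
representation of univariate skewed distributions. \emph{Journal of the
American Statistical Association}, 101, 823--829.

\bibitem{foutz} Foutz, R. V., 1977. On the unique consistent solution to the
likelihood equations. \emph{Journal of the American Statistical Association},
72, 147--148.

\bibitem{jacod} Jacod, J., S{\o}rensen, M., 2018. A review of asymptotic theory
of estimating functions. \emph{Statistical Inference for Stochastic Processes},
21, 415--434.

\bibitem{lehmann} Lehmann, E. L., Casella, G., 1998. \emph{Theory of Point
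Estimation}, second edition. Springer, New York.

\bibitem{marshall} Marshall, A. W., Olkin, I., 1997. A new method for adding a
parameter to a family of distributions with application to the exponential and
Weibull families. \emph{Biometrika}, 84, 641--652.

\bibitem{mbs} Morais, A. L., Barreto-Souza, W., 2011. A compound class of
Weibull and power series distributions. \emph{Computational Statistics and Data
Analysis}, 55, 1410--1425.

\bibitem{mf} Morais, A. L., Ferrari, S. L. P., 2014. A class of regression
models for parallel and series systems with a random number of components.
arXiv:1405.7746. Published in \emph{Statistics}, 51 (2017), 294--313. All
numbering and comments above refer to the arXiv version.

\bibitem{teicher} Teicher, H., 1963. Identifiability of finite mixtures.
\emph{Annals of Mathematical Statistics}, 34, 1265--1269.

\end{thebibliography}
\end{document}
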